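# Age-Optimal Single-Timescale Coding for Downlink Model Broadcast in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-timescale differential coding (MTDC) protects a compressed model broadcast against packet loss with slower and longer fallback packets. We ask how fresh any broadcast can keep the devices at a given bit rate, and whether some hierarchy of timescales attains that limit. We consider a quantized model whose coordinates move by at most $s$ grid points per iteration, sent without feedback at $R$ bits per coordinate with loss probability $p\le 1/2$. Above an explicit rate, and outside intervals that vanish as the dimension grows, the least mean age of any code is $p/(1-p)+(\ell+1+\Theta(p))p^{\ell}$, where $\ell=\lfloor(2^R-1)/(2s)\rfloor$. It is attained by a zero-error code with equal-length packets, no designated reference model and no full-model broadcasts. Differential hierarchies cannot attain it. If a full model costs $B$ bits per coordinate, MTDC has mean age $\Omega(B)$, and the best hierarchy has mean age $(1-p)^{-(1+o(1))\log^*B}$.

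## I. Introduction

In federated learning (FL) [2], a server repeatedly sends the global model to the participating devices. Consecutive models are close, so sending differences saves downlink bits [3]. However, a device that loses one difference cannot use those that depend on it. Hu, Chen and Larsson [1] address this with MTDC, in which two levels of differential updates are backed by occasional full-model broadcasts. They show how the age of the local models enters a convergence bound, and leave the balance between the levels open. Their design raises a more basic question: how much of the remaining staleness is forced by the bit budget, and how much by coding against a reference?

Much related work optimizes within a family of schemes. Examples are reference selection in video coding [4], alternation of full and differential status updates [5], and Raptor-coded model broadcast with local models as priors [6]. Optimal age over an erasure channel is studied in [7], for updates that are not compressed against one another.

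The closest converse results are those of Etezadi, Khisti and Trott [8]. They bound the rate needed to recover a Markov source within a prescribed window after an erasure burst, with vanishing error probability. Trajectory codes [9] and anytime codes [10] track a moving state over a noisy channel. To our knowledge, none of these works determines the minimum age at a given rate for a slowly moving source.

We borrow several ideas. Sending a residue instead of a difference is standard in coding with side information [11], and has been used for loss-resilient video [12] and decentralized learning [13]. Coordinates are mixed before modulo reduction in [14]. Playing two decoders against each other in a converse appears in [8]. Plain residues do not solve our problem, since one sufficiently long outage leaves an ambiguity that is never resolved.

### A. Contributions

We propose sheared modulo coding (SMC), which adds to each coordinate a time-varying multiple of its neighbor before taking the residue. A synchronized device subtracts this term. A device that has lost synchronization uses it to recover the high-order digits of the model. The whole fallback mechanism costs one extra symbol per packet.

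We prove a converse for all causal codes, and SMC matches it including the leading constant of the age penalty (Theorem 1). SMC does not depend on $p$, so one broadcast achieves this simultaneously for devices with different link qualities. We also determine the growth rate of the best age achievable by differential coding with any number of levels (Theorem 2). Finally, we obtain a convergence bound that needs neither bounded ages nor reliable full-model broadcasts.

## II. System Model

### A. Bounded-Step Models and Broadcast Codes

The global model is $\boldsymbol\theta(t)=\Delta\boldsymbol x(t)$, where $\Delta$ is a grid spacing. For positive integers $D$ and $s$, a trajectory is *admissible* if

$$\boldsymbol x(0)=\boldsymbol 0,\qquad \boldsymbol x(t)\in\{-D,\dots,D\}^d,\qquad \|\boldsymbol x(t)-\boldsymbol x(t-1)\|_\infty\le s .$$

A full model costs $B=\log(2D+1)$ bits per coordinate, where $\log=\log_2$. As in [1], no distribution is assumed for the increments. Unlike [1], where the quantizer is rescaled for each packet, we fix the grid so that all schemes deliver the same accuracy.

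At iteration $t\ge1$, a *code* broadcasts a packet $\boldsymbol c(t)$ that is a function of $\boldsymbol x(0),\dots,\boldsymbol x(t)$ and takes at most $2^{dR_t}$ values. Its *peak rate* is $\sup_tR_t$, and its *average rate* is $\limsup_T T^{-1}\sum_{t\le T}R_t$. A given device loses each packet independently with probability $p\in(0,1)$, and we write $q=1-p$. There is no feedback.

Upon each reception, the device computes a pair $(\tau,\boldsymbol x(\tau))$, $\tau\le t$, from the packets received so far. It holds that model until the next reception, and initially holds $\boldsymbol x(0)$. A code may use a public random seed, independent of the losses. The output must be correct for every seed and every admissible trajectory.

### B. Age

For a given loss pattern and seed, the age $a^{(t)}$ is the maximum of $t-\tau$ over admissible trajectories, where $\tau$ is the timestamp held at iteration $t$. The *mean age* is

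$$A=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,a^{(t)} .$$

Let $e_t=\mathbb E[a^{(t)}\mid \boldsymbol c(t)\text{ is received}]$. Conditioning on the last reception gives

$$\mathbb E\,a^{(t)}=\sum_{j=1}^{t}p^j+\sum_{j=0}^{t-1}qp^je_{t-j},\tag{1}$$

and hence, by Fatou's lemma,

$$A\ge\frac pq+\liminf_{T\to\infty}\frac1T\sum_{t\le T}e_t.\tag{2}$$

Sending the full model every time gives $A=p/q$. We call $A-p/q$ the *age penalty*.

### C. Differential Coding

A *differential schedule* either leaves iteration $t$ silent (an empty packet) or assigns it a reference $r_t<t$. In the latter case the server sends $\boldsymbol x(t)-\boldsymbol x(r_t)$, reduced modulo $2D+1$ if that is shorter, so

$$R_t=\min\{B,\ \log(2s(t-r_t)+1)\}.$$

The choice $r_t=0$ is a full-model broadcast. A device reconstructs $\boldsymbol x(t)$ exactly when the chain $t,r_t,r_{r_t},\dots$ reaches $0$ and all its packets are received.

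MTDC is the special case with three packet types. Besides full models, it has first-level updates, which refer to the latest full or first-level broadcast, and second-level updates, which refer to $t-1$.

## III. Federated Learning with Sheared Modulo Coding

Fix an integer $\ell\ge1$ with $D\ge s(\ell+1)$, and put $m=2s\ell+1$. Let $|y|_{\mathbb T}$ denote the distance from $y$ to the nearest integer.

### A. Server-Side Operations

The seed consists of independent variables $\xi_1,\xi_2,\dots$, uniform on $[1/4,3/4]$. Let $\alpha_t$ be the fractional part of $\xi_1+\dots+\xi_t$. With dummy coordinates $x_0(t)=x_{d+1}(t)=0$, the server broadcasts

$$c_i(t)=\big(x_i(t)+\lfloor\alpha_t\,x_{i-1}(t)\rfloor\big)\bmod m,\qquad i=1,\dots,d+1.\tag{3}$$

### B. Device-Side Operations

Let $t_0$ be the last iteration that the device decoded, and let $t_1<t_2<\cdots$ be its later receptions. Define

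$$G_n=t_n-t_{n-1},\qquad S_n=t_n-t_0,\qquad \beta_n=(\alpha_{t_n}-\alpha_{t_{n-1}})\bmod 1.$$

The gap $G_n$ is *short* if $G_n\le\ell$, and *long* otherwise. The device keeps a list $\mathcal J$ of possible wrap-around errors, which is empty at $t_0$. At $t_n$ it proceeds as follows.

1. If $G_n$ is long, it resets $\mathcal J$ to the set of integers $j\ge1$ with $j<S_n/\ell$ and $j\le 2D/m$. This set contains $1$.
2. If $G_n$ is short, it deletes from $\mathcal J$ every $j$ with
$$|j\beta_n|_{\mathbb T}\ge(2sG_n+2)/m.\tag{4}$$
3. If $\mathcal J$ is now empty, it reconstructs $\boldsymbol x(t_n)$ and restarts with $t_0=t_n$.

Let $N$ be the first index at which reconstruction occurs. Coordinates are recovered in the order $i=1,\dots,d$. Once $x_{i-1}(t_n)$ is known, (3) reveals $x_i(t_n)\bmod m$.

If $N=1$, the device takes the integer with this residue that lies within $s\ell$ of $x_i(t_0)$.

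If $N>1$, let $\rho<N$ index the last long gap. The device recovers $x_i(t_\rho),\dots,x_i(t_N)$ together. A *candidate* is a sequence $y_\rho,\dots,y_N$ with the known residues such that

$$|y_\rho|\le D,\qquad |y_\rho-x_i(t_0)|\le sS_\rho,\qquad |y_n-y_{n-1}|\le s\ell .$$

Put $z_n=c_{i+1}(t_n)-\lfloor\alpha_{t_n}y_n\rfloor$. The candidate is *accepted* if $z_n-z_{n-1}$ is within $sG_n$ of a multiple of $m$ for all $\rho<n\le N$. Lemma 1 in Appendix D shows that the true sequence is the only accepted candidate.

### C. Discussion on Communication and Computation Overhead

Every packet has rate $(1+1/d)\log m$, which is one symbol more than a differential update of lag $\ell$. Encoding takes $O(d)$ arithmetic operations, as does decoding when $N=1$. Otherwise the device stores $N-\rho+1$ packets and tests at most $S_\rho/\ell+1$ candidates per coordinate, so the work remains linear in $d$. The decoding times depend only on the losses and the seed. This matters in FL, where the trajectory itself reacts to the losses.

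## IV. Age and Convergence Analysis

Let $G$ be geometric with $\Pr(G>g)=p^g$, and define

$$\phi=\mathbb E[G;\,G>\ell]=(\ell+1+p/q)\,p^\ell .$$

Our main result identifies $\phi$ as the price of compression.

**Theorem 1.** *Let $D\ge s(\ell+1)$ and $m=2s\ell+1$.*

*(a) Every code with peak rate less than $\log(m+2s)$ satisfies*
$$A\ge p/q+\min\{\phi,\ p^{\lfloor\ell/2\rfloor}\}.$$

*(b) If $m\ge10(s/q+1)$, then SMC satisfies, for every $t$,*
$$\mathbb E\,a^{(t)}\le p/q+\phi+Cp^{\ell+1}/q,$$
*where $C$ is an absolute constant.*

*(c) If in addition $p\le1/2$ and $(1+1/d)\log m\le R<\log(m+2s)$, then the infimum of $A$ over all codes of peak rate at most $R$ is*
$$A^*=\frac pq+\big(\ell+1+\Theta(p)\big)\,p^\ell,$$
*with absolute implied constants.*

The proof is in Appendix A. Since $\ell\approx2^R/(2s)$, each additional bit per coordinate roughly doubles the exponent of the penalty. The precision $B$ does not appear.

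**Remark 1.** The exponent $\ell$ survives two relaxations. First, the proof of (a) bounds each $e_t$ using only $R_t$. Under an average rate $R<\log(m+2s)$, the penalty bound therefore loses at most the factor $1-R/\log(m+2s)$. Second, suppose the server knows the past losses. After a long gap there are at least $(m+2s)^d$ possible current models, which one packet of the peak rate in (a) cannot distinguish. So even with feedback the penalty is at least $p^\ell$.

We next consider differential coding. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$, and let $\log^*B$ be the least $j$ with $\operatorname{tow}(j)\ge B$.

**Theorem 2.** *Fix $p$, $s$ and $R>0$, and consider differential schedules of average rate at most $R$.*

*(a) Every schedule has $A\ge p/q+p(1-R/B)$.*

*(b) Every MTDC schedule has $A\ge\frac12\lfloor p^2B/(2R)\rfloor$.*

*(c) Let $\Lambda=\log^*B$. There is $c=c(p,R)>0$ such that, for all sufficiently large $B$, the infimum $A^*_{\rm diff}$ of $A$ over all schedules satisfies*
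$$c\,q^{-\Lambda}\le A^*_{\rm diff}\le5\Lambda^4q^{-\Lambda}.$$

*The lower bounds in (b) and (c) hold even if full-model broadcasts are never lost.*

The proof is in Appendix B.

**Remark 2.** The upper bound uses $\log^*B$ timescales and gives neighboring packets different references. Such hierarchies improve greatly on MTDC as $B$ grows, but none keeps the age bounded. At practical precisions the relevant separation is (a): a penalty of order $p$, against order $p^\ell$ for SMC. Theorem 2 does not cover feedback-driven schedules, such as the age-aware variant in [1], or differential packets whose loss probability decreases with $B$.

A routine argument turns the age bound into a learning guarantee. Let $F=\sum_kw_kF_k$, with nonnegative weights summing to one. Let $H=\Delta D$, and let $\boldsymbol\theta^*$ minimize $F$ on $[-H,H]^d$.

**Assumption 1.** On $[-H,H]^d$, each $F_k$ is $L$-smooth and $\mu$-strongly convex, and $\|\nabla F_k\|_\infty\le\Gamma$.

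For a stepsize $\eta$, take $\Delta=\eta\Gamma/s$. With $a_k^{(t)}$ the age at device $k$, the server computes

$$\boldsymbol u(t)=\sum_kw_k\nabla F_k\big(\boldsymbol\theta(t-a_k^{(t)})\big),\qquad \boldsymbol x(t+1)=\operatorname{clip}\big(\boldsymbol x(t)-\operatorname{rnd}(s\boldsymbol u(t)/\Gamma)\big).$$

Here rnd is unbiased random rounding to neighboring integers, and clip projects onto $[-D,D]^d$. The resulting trajectory is admissible.

**Corollary 1.** *Let Assumption 1 hold, let $\eta\le1/(2\mu)$, and use SMC. Suppose that Theorem 1(b) applies to every device, and let $\bar a$ be the largest of the resulting bounds. Then*
$$\mathbb E\|\boldsymbol\theta(t)-\boldsymbol\theta^*\|^2\le(1-2\eta\mu)^t\|\boldsymbol\theta^*\|^2+\frac{\eta d\,\Gamma(\Gamma+4HL\bar a)}{2\mu}.$$

In [1, Theorem 1], reliable full-model broadcasts enforce a deterministic age limit, which restricts both the stepsize and the contraction rate. Corollary 1 needs no such limit. It does use a bounded domain and bounded gradients, which [1] does not assume.

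## V. Numerical Example

We have not optimized $C$. For a given precision, the following explicit bound is more convenient.

**Proposition 1.** *Let $J=\lfloor2D/m\rfloor$ and*
$$\lambda_0=\frac{8s/q+8}{m}+Jp^\ell,\qquad \lambda_1=\frac{8s(1+p)/q^2+8/q}{m}+J\phi .$$
*If $\lambda_0<1$, the age penalty of SMC is at most*
$$\frac1{(1-p^\ell)^2}\left[\frac{\phi}{1-\lambda_0}+\frac{p^\ell\lambda_1}{(1-\lambda_0)^2}\right].$$

Take $d=21840$, $s=7$ and $p=1/4$. These match the model size, second-level quantizer and second-level loss probability in the first MNIST experiment of [1]. Let $D=2^{15}$ and $R=7$. Then $\ell=9$, $m=127$, $J=516$, $\lambda_0<0.653$ and $\lambda_1<1.085$. The following values are proved bounds rather than simulation results.

| Scheme | Age penalty | Justification |
|---|---|---|
| Any differential schedule, average rate $\le7$ | $\ge0.14$ | Theorem 2(a) |
| SMC | $\le1.5\times10^{-4}$ | Proposition 1 |
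| Any code, peak rate $\le7$ | $\ge3.9\times10^{-5}$ | Theorem 1(a) |

## VI. Conclusions and Future Work

Above a modest rate, the staleness forced by compression is doubly exponentially small in the number of bits per coordinate, and a single-timescale code attains it. The much larger penalty of differential hierarchies comes from tying each packet to one reference.

Our characterization does not cover $m<10(s/q+1)$, or the rate intervals of width $(\log m)/d$ between the ranges in Theorem 1(c). Adaptive grids and correlated losses are natural extensions.

## Appendix

### A. Proof of Theorem 1

*1) The converse.* Fix the seed and an iteration $t>\ell$ with $2^{dR_t}<(m+2s)^d$. Consider loss patterns in which $\boldsymbol c(t)$ is received. The *gap* of such a pattern is the time since the previous reception, or $t$ if there was none. It is distributed as $\min(G,t)$.

Put $h=\lfloor\ell/2\rfloor+1$ and $h'=\ell+1-h$, so that $1\le h'\le h$. We claim that the following cannot both hold:

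- (i) some pattern with gap at least $h$ has $a^{(t)}=0$;
- (ii) some pattern with gap $g>\ell$ has $a^{(t)}<g$.

Suppose both hold. For $\boldsymbol z\in\{-s(\ell+1),\dots,s(\ell+1)\}^d$, let $\sigma_i=1$ if $z_i\ge0$, and $\sigma_i=-1$ otherwise. Define a trajectory in four stages:

1. It equals $\boldsymbol 0$ through iteration $t-g$.
2. It moves by $s\boldsymbol\sigma$ in each of the next $h'$ iterations.
3. It rests through iteration $t-h$, which is possible because $g\ge h+h'$.
4. In the last $h$ iterations, each coordinate moves monotonically from $sh'\sigma_i$ to $z_i$.

The distance in the last stage is at most $sh$, so the trajectory can be chosen admissible. At every iteration in $(t-g,t]$, coordinate $i$ is nonnegative exactly when $\sigma_i=1$.

Under the pattern in (ii), all packets received before $t$ are those of the zero trajectory, and the decoder outputs a model with timestamp in $(t-g,t]$. Thus $\boldsymbol c(t)$ determines $\boldsymbol\sigma$. In turn, $\boldsymbol\sigma$ determines the trajectory through $t-h$, and hence every packet received before $t$ under the pattern in (i). Running the decoder on that pattern yields $\boldsymbol z$. So $\boldsymbol z\mapsto\boldsymbol c(t)$ is injective on a set of size $(m+2s)^d$, a contradiction.

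If (i) fails, then $e_t\ge p^{h-1}=p^{\lfloor\ell/2\rfloor}$. If (ii) fails, then $e_t\ge\mathbb E[\min(G,t);G>\ell]$, which tends to $\phi$. The smaller of the two bounds holds for every seed, so (2) proves (a).

*2) Reduction to one outage.* After a decoding, the pairs $(G_n,\beta_n)$ are i.i.d. and independent of the past. Put

$$b_g=g\sum_{n\ge1}\Pr(S_n=g,\,N>n),\qquad \Sigma=\sum_{g\ge1}b_g=\sum_{n\ge1}\mathbb E[S_n;N>n].$$

A device of age $g\ge1$ at iteration $t$ last decoded at $t-g$. For $g<t$, a decoding at $t-g$ has probability at most $q$. Therefore $qe_t\le q\sum_{g<t}b_g+b_t$. After substitution in (1), the coefficient of each $b_g$ with $g\le t$ is $\sum_{j<t-g}qp^j+p^{t-g}=1$. Hence

$$\mathbb E\,a^{(t)}\le p/q+\Sigma.\tag{5}$$

*3) The cost of one outage.* Since $N>1$ exactly when $G_1>\ell$, the first term of $\Sigma$ is $\phi$. The hypothesis of (b) implies

$$\frac{8s/q+8}{m}\le\frac45,\qquad q\ell\ge5,\qquad p^\ell\le e^{-5}.\tag{6}$$

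Write $v_n=G_n/\ell$. By Lemma 3,

$$\Sigma-\phi\le C_1\ell\;\mathbb E[(v_1+v_2)^2;N>2].$$

Suppose $\ell<G_1\le2\ell$ and $G_2=1$. Then the list after $t_1$ is $\{1\}$, and $|\beta_2|_{\mathbb T}\ge1/4>(2s+2)/m$, so $N=2$. Thus $N>2$ is possible only on

$$\mathcal E=\{G_1>\ell,\ G_2>1\}\cup\{G_1>2\ell\}.$$

On $\mathcal E$ we have $\Pr(N>2\mid G_1,G_2)\le8v_1v_2$. If $G_2$ is long, this bound exceeds one. If $G_2$ is short, the list has fewer than $v_1$ entries, and by Lemma 2 each survives with probability at most $(8sG_2+8)/m\le8v_2$.

Each of the two events forming $\mathcal E$ has probability at most $p^{\ell+1}$. Let $V,V'$ be independent copies of $G/\ell$. By memorylessness, conditionally on either event, $(v_1,v_2)$ is stochastically dominated by $(2+V,2V')$. Consequently,

$$\Sigma-\phi\le32\,C_1\ell\,p^{\ell+1}\,\mathbb E\big[(2+V)V'(2+V+2V')^2\big].$$

Every monomial in the expectation contains $V'$, and $\mathbb EV^k\le k!/(q\ell)^k$ for $k=1,2,3$. By (6), the expectation is at most an absolute constant times $1/(q\ell)$. Together with (5), this proves (b).

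*4) Matching the bounds.* By (6), $\ell\ge6$. For $p\le1/2$, it follows that $\phi/p^{\lfloor\ell/2\rfloor}\le(\ell+2)2^{-\ell/2}\le1$. The minimum in (a) is therefore $\phi$, and (c) follows. ∎

### B. Proof of Theorem 2

Full-model broadcasts have upper density at most $R/B$. At any other iteration, $e_t\ge p$, because the iteration is silent or its reference is unavailable with probability at least $p$. Then (2) gives (a).

For the other lower bounds, let $f$ be an upper bound on the limit superior of the expected fraction of iterations decoded. Each decoded iteration accounts for at most $w$ iterations of age less than $w$. So $A\ge w(1-fw)$ for every integer $w\ge0$, and

$$A\ge\tfrac12\lfloor1/(2f)\rfloor.\tag{7}$$

In parts 1 and 2 below, we allow full-model broadcasts to be received with certainty.

*1) MTDC.* Every packet is reached from a full-model broadcast by $i\ge0$ first-level steps followed by $j\ge0$ second-level steps. For each full-model broadcast and each $(i,j)$ there is at most one such packet. It is decoded with probability at most $q^{i+j}$. Summing over $(i,j)$, we may take $f=R/(Bp^2)$ in (7), which proves (b).

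*2) The lower bound for arbitrary schedules.* The *depth* of an iteration is the number of packets in its chain, or infinity if the chain does not reach $0$. Let $\nu_k$ be the upper density of iterations of depth at most $k$. Then $\nu_1\le R/B$. With $\kappa=2R+2$, we claim that for $1<y\le B$,

$$\nu_k\le1/y\quad\Longrightarrow\quad\nu_{k+1}\le\kappa/\log y.\tag{8}$$

Indeed, a packet of depth at most $k+1$ has a reference of depth at most $k$. Such packets with lag at most $\sqrt y$ have upper density at most $\nu_k\sqrt y\le y^{-1/2}\le2/\log y$. Each of the others costs at least $\frac12\log y$, so they have upper density at most $2R/\log y$. This proves (8).

Let $j_0$ be the least integer with $\operatorname{tow}(j_0)\ge2\log(2\kappa)$. For $j\ge j_0$ and $y=\operatorname{tow}(j+1)/(2\kappa)$, we have $\log y\ge\operatorname{tow}(j)/2$. Since $B>\operatorname{tow}(\Lambda-1)$, induction with (8) gives

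$$\nu_k\le2\kappa/\operatorname{tow}(\Lambda-k),\qquad1\le k\le\Lambda-j_0.$$

An iteration of depth $k$ is decoded with probability at most $q^{k-1}$. We may therefore take

$$f=q^\Lambda\Big(q^{-j_0}+2\kappa\sum_{j\ge0}\frac{q^{-j-1}}{\operatorname{tow}(j)}\Big).$$

The series converges, and (7) gives the lower bound in (c).

*3) A hierarchy with $\Lambda$ levels.* Assume $\Lambda\ge3$. Let $W_1$ be the least power of $4$ that is at least $\Lambda^4$, and let $W_{k+1}=2^{\sqrt{W_k}}$. These are increasing powers of $4$, and induction gives $\sqrt{W_k}\ge4\operatorname{tow}(k)$. In particular, $\sqrt{W_\Lambda}\ge B$.

For $1\le k\le\Lambda$ and $j\ge0$, send the level-$k$ packet of index $j$ at iteration $jW_k+k$. Different levels occupy different residues modulo $W_1$. All other iterations are silent.

Level-$\Lambda$ packets are full models. For $k<\Lambda$, the level-$k$ packet of index $j$ refers to the latest earlier level-$(k+1)$ packet whose index is congruent to $j$ modulo $W_{k+1}^2$. The finitely many packets with no such predecessor refer to $0$.

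For $k<\Lambda$, the lag is at most $W_{k+1}^3$. Hence at every level $k\le\Lambda$ a packet costs at most $\log(3s)+3\sqrt{W_k}$. The average rate is then at most $(3+\log(3s))/\Lambda$, which is below $R$ for large $B$.

Set $W_{\Lambda+1}=\infty$. Along the chain of a level-$k$ packet, $k<\Lambda$, the index is preserved modulo $W_{k+1}^2$. So at every level $k$, up to $W_{k+1}^2$ consecutive packets have disjoint chains. They are decoded independently, each with probability at least $\varepsilon=q^\Lambda$. The event $a^{(t)}\ge w$ requires $t\ge w$ and no decoding in $(t-w,t]$. Thus

$$\Pr(a^{(t)}\ge w)\le(1-\varepsilon)^{\lfloor w/W_k\rfloor}\qquad\text{for }w\le W_{k+1}^2 .$$

Use $k=1$ for $w\le W_2^2$. For larger $w$, choose $k$ with $W_k^2<w\le W_{k+1}^2$, so that $w/W_k\ge\sqrt w$. Summing over $w$,

$$\mathbb E\,a^{(t)}\le\frac{W_1}{\varepsilon}+\sum_{i\ge W_2}(2i+1)e^{-\varepsilon i}.$$

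For large $\Lambda$, we have $W_2\ge2^{\Lambda^2}\ge\varepsilon^{-2}$. Then $\varepsilon i\ge\sqrt i$ in the last sum, which therefore tends to zero. Since $W_1<4\Lambda^4$, the proof is complete. ∎

### C. Proofs of Corollary 1 and Proposition 1

*1) Corollary 1.* Put $\delta_t=\|\boldsymbol\theta(t)-\boldsymbol\theta^*\|\le2H\sqrt d$. Before clipping, the step in $\boldsymbol\theta$ has conditional mean $-\eta\boldsymbol u(t)$ and norm at most $\eta\Gamma\sqrt d$. Smoothness therefore gives

$$\|\boldsymbol u(t)-\nabla F(\boldsymbol\theta(t))\|\le L\eta\Gamma\sqrt d\,\sum_kw_ka_k^{(t)} .$$

Strong convexity and the optimality of $\boldsymbol\theta^*$ give $\nabla F(\boldsymbol\theta(t))^T(\boldsymbol\theta(t)-\boldsymbol\theta^*)\ge\mu\delta_t^2$. Since clipping is nonexpansive,

$$\mathbb E\delta_{t+1}^2\le(1-2\eta\mu)\,\mathbb E\delta_t^2+\eta^2d\,\Gamma(\Gamma+4HL\bar a).$$

Iterating proves the claim. ∎

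*2) Proposition 1.* Let $Z_n=|\mathcal J|$ after reception $n<N$, and $Z_n=0$ for $n\ge N$. Then $\Sigma\le\sum_n\mathbb E[S_nZ_n]$. From $Z_1\le\sum_{j\ge1}\mathbf 1\{G_1>j\ell\}$ we obtain

$$\mathbb EZ_1\le\frac{p^\ell}{1-p^\ell},\qquad\mathbb E[S_1Z_1]\le\frac{\phi}{(1-p^\ell)^2}.$$

By Lemma 2, a short gap $g$ multiplies the expected list size by at most $(8sg+8)/m$. After a long gap, $Z_{n+1}\le JZ_n$. Using $\mathbb EG=1/q$ and $\mathbb EG^2=(1+p)/q^2$,

$$\mathbb EZ_{n+1}\le\lambda_0\mathbb EZ_n,\qquad\mathbb E[S_{n+1}Z_{n+1}]\le\lambda_0\mathbb E[S_nZ_n]+\lambda_1\mathbb EZ_n.$$

Iterating, summing over $n$ and applying (5) gives the bound. ∎

### D. Useful Lemmas

**Lemma 1.** *SMC reconstructs correctly for every seed, loss pattern and admissible trajectory.*

*Proof.* An interval of $m$ integers contains each residue once, which settles the case $N=1$.

For $N>1$, use induction on $i$, starting from the known coordinate $x_0$. The gaps after $t_\rho$ are short, so every candidate has the same increments as the true sequence. Hence $y_n=x_i(t_n)+jm$ for a single integer $j$, with $|j|m\le\min\{2D,2sS_\rho\}$. Since $m>2s\ell$, either $j=0$ or $|j|$ was placed in $\mathcal J$ at $t_\rho$.

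For $j=0$, we have $z_n\equiv x_{i+1}(t_n)\pmod m$, and the candidate is accepted. In general, (3) gives

$$z_n\equiv x_{i+1}(t_n)-jm\,\alpha_{t_n}+\epsilon_n\pmod m,\qquad|\epsilon_n|<1 .$$

Acceptance therefore implies $m|j\beta_n|_{\mathbb T}<2sG_n+2$ for all $\rho<n\le N$. If $j\neq0$, then $|j|$ was never deleted by (4), contradicting $\mathcal J=\emptyset$ at $t_N$. ∎

**Lemma 2.** *Given $G_n=g$ and the history through $t_{n-1}$, a fixed $j\ge1$ violates (4) with probability at most $(8sg+8)/m$.*

*Proof.* Modulo one, $\beta_n$ is a sum of $g$ fresh seed variables, so its density on the circle is at most $2$. The set $\{\beta:|j\beta|_{\mathbb T}<\delta\}$ has measure at most $2\delta$. Take $\delta=(2sg+2)/m$. ∎

**Lemma 3.** *Assume (6). Let $\mathcal F$ be the history through $t_2$, and let $u=S_2/\ell$. There is an absolute constant $C_1$ such that, on $\{N>2\}$,*
$$\sum_{n\ge2}\mathbb E[S_n\mathbf 1\{N>n\}\mid\mathcal F]\le C_1\ell u^2 .$$

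*Proof.* All probabilities are conditional on $\mathcal F$, and $u>1$. Write $n=i+2$ and $Y_i=\sum_{r=3}^{i+2}\lceil G_r/\ell\rceil$, so that $S_n\le\ell(u+Y_i)$.

Since $p^\ell\le1/2$, the variable $Y_i$ is stochastically dominated by the number of fair coin tosses needed to obtain $i$ heads. Thus $\mathbb EY_i\le2i$ and $\mathbb EY_i^2\le6i^2$, and Hoeffding's inequality gives $\Pr(Y_i>4i)\le e^{-i/2}$. There are at most $2u$ terms with $i<u$, and each is at most $3\ell u$.

For $i\ge u$, put $w=\lceil\log_{5/4}(10i)\rceil$, and form $\lfloor i/w\rfloor$ disjoint blocks of $w$ consecutive receptions among $3,\dots,i+2$. Call a block *good* if all its gaps are short and every $1\le j\le5i$ satisfies (4) at one of its receptions.

If $Y_i\le4i$, every list up to reception $i+2$ is contained in $\{1,\dots,5i\}$. A good block then empties the list, so $N\le i+2$.

The blocks are independent. Since $\mathbb E[G\mid G\le\ell]\le1/q$, Lemma 2, (6) and a union bound show that each is good with probability at least

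$$(1-p^\ell)^w\big(1-5i(4/5)^w\big)\ge\tfrac12(4/5)^{w/2}\ge\frac1{8\sqrt i}.$$

Here we used $(1-e^{-5})^2>4/5$ and $1/(12.5\,i)\le(4/5)^w\le1/(10i)$. Therefore

$$\Pr(N>i+2)\le\omega_i:=e^{-i/2}+\exp\!\Big(-\frac{\lfloor i/w\rfloor}{8\sqrt i}\Big).$$

By the Cauchy–Schwarz inequality, the $i$-th term is at most $\ell(u+\sqrt6\,i)\sqrt{\omega_i}\le4\ell i\sqrt{\omega_i}$. The sequence $\omega_i$ involves no parameters, and $\sum_i i\sqrt{\omega_i}<\infty$ because $w$ grows logarithmically in $i$. Take $C_1=6+4\sum_{i\ge1}i\sqrt{\omega_i}$. ∎
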